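\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathtools,mathrsfs}
\usepackage{enumitem,booktabs,array}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Leb}{\mathscr{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ext}[1]{{\wedge^{#1}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{defi}[theo]{Definition}

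\title{Minkowski content and the Maximum Entropy posterior\\ of Zariski dense self-affine sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximum Entropy posterior of Tr\'esor and Lukashchuk conditions on a closed null set by letting a penalty on the distance to that set become infinite.
Its existence depends on the exact asymptotics of the volume of thin tubes, and for self-affine sets dimension theory gives only the exponent.
Let $K\subset\R^d$, $d\ge2$, be self-affine, with Zariski dense linear parts and non-integer affinity dimension $s<d$.
With no separation condition, we prove that for every continuous Riemannian metric the volume measure on the $\eps$-tube around $K$, divided by $\eps^{d-s}$, converges to a constant $c\ge0$ times an explicit measure.
When the linear parts have norm below $1/2$, the constant is positive for almost every choice of translations.
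For these linear parts, the typical sets of Falconer's dimension theorem are therefore Minkowski measurable.
The constant is also positive when $K$ is planar and connected, $1<s<2$, and the strong open set condition holds.
Whenever it is positive, the posterior exists for every prior with a continuous density that is positive on $K$, and it is given by a fractional version of the induced-volume formula.
Zariski density cannot be omitted: for a pair of diagonal matrices, the posterior fails to exist for almost every choice of translations.
\end{abstract}

\noindent\textbf{Keywords:} Borel--Kolmogorov paradox; Conditional probability; Maximum Entropy Principle; Minkowski content; Products of matrices; Renewal theory; Self-affine set.

\smallskip
\noindent\textbf{MSC2020:} 28A80 (primary); 28A75, 60A10, 60K15, 62F15 (secondary).

\section{Introduction}\label{sec:intro}

Given a prior $\nu$ and an event $K$ with $\nu(K)>0$, the posterior is the normalized restriction $\nu(\,\cdot\cap K)/\nu(K)$.
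When $\nu(K)=0$, the event has to be approximated, and the Borel--Kolmogorov paradox is that the answer depends on the approximation.
Tr\'esor and Lukashchuk \cite{TL} settle the choice by declaring a metric and applying the Maximum Entropy Principle (MaxEnt).
This gives the \emph{pre-posteriors}
\begin{equation}\label{eq:pre}
\mathrm{d}\mu_a(x)\ \propto\ \exp\big(-a\min\{\dist(x,K),R\}^2\big)\dd\nu(x),
\end{equation}
where $R>0$ is a fixed truncation level.
The \emph{MaxEnt posterior} $\nu(\,\cdot\mid K)$ is their weak limit as $a\to\infty$, if there is one.

On a smooth submanifold, the limit is the classical conditional defined by the induced volume.
The definition is meant to reach further, to closed sets that have no induced volume.
However, the existence criterion of \cite[Sec.~3.1]{TL} requires the mass of the $\eps$-tube around $K$ to be asymptotic to a positive multiple of $\eps$.
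It does not cover sets of fractional codimension.

Here is an example.
Take a triangle with vertices $z_1,z_2,z_3$ and mark a point $z_{ij}=z_{ji}$ near the midpoint of each side.
Let $f_i$ be the affine map that fixes $z_i$ and sends $z_j$ to $z_{ij}$ for $j\ne i$, and let $K$ be the nonempty compact set with
\begin{equation}\label{eq:gasket}
K=f_1K\cup f_2K\cup f_3K .
\end{equation}
What is the law of a Gaussian point, given that it lies in $K$?
If the marked points are the midpoints, $K$ is the Sierpi\'nski gasket, and the answer follows from the theory of self-similar sets \cite{Gat,Win}.
After a generic small displacement of these points, most small pieces of $K$ are long and thin, and they point in different directions.
That theory no longer applies.

This paper answers the question for self-affine sets whose linear parts are Zariski dense and whose affinity dimension $s<d$ is not an integer (Definition~\ref{def:adm}).
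Under these assumptions we prove:
\begin{enumerate}
\item A tube formula, valid for every choice of translations and so for arbitrary overlaps. For every continuous Riemannian metric, the volume on the $\eps$-tube divided by $\eps^{d-s}$ converges to $c$ times an explicit measure, with $c\ge0$ independent of the metric (Theorem~\ref{theo:tube}).
\item Existence of the MaxEnt posterior, with a closed formula, whenever $c>0$ and the prior has a continuous density that is positive on $K$ (Corollary~\ref{cor:posterior}).
\item Positivity of $c$, hence Minkowski measurability, for almost all translations when the linear parts have norm below $1/2$ (Theorem~\ref{theo:ae}). For $s>d-1$ and under the strong open set condition, we characterize when $c>0$ (Theorem~\ref{theo:osc}); this covers the example \eqref{eq:gasket}.
\end{enumerate}
We also show that without Zariski density the posterior can fail to exist for almost all translations (Proposition~\ref{prop:fail}).

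Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:results} states the results, and Section~\ref{sec:volume} derives the central limit formula from three ingredients.
Section~\ref{sec:discussion} discusses the role of the metric and the cases that remain open.
The remaining proofs are in the appendices.

\section{Related Work and Background}\label{sec:related}

\subsection{Conditioning and the Minkowski content}

Mosegaard and Tarantola \cite{MT} condition on the tube $K^\eps=\{x:\dist(x,K)\le\eps\}$ and let $\eps\to0$.
Bungert and Wacker \cite{BW} use Hausdorff measures instead.
Penalties such as \eqref{eq:pre} are used for constrained Bayesian inference in \cite{DYND,PX}.

A compact set $K\subset\R^d$ is \emph{Minkowski measurable} in dimension $s$ if $\eps^{s-d}|K^\eps|$ has a positive finite limit, where $|X|$ is the Lebesgue measure of $X$.
Lalley \cite{Lal} introduced renewal theory into such questions.
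Non-lattice self-similar sets with the open set condition are Minkowski measurable, by Gatzouras \cite{Gat}; Falconer \cite{Fal95} had treated separated sets on the line.
Winter \cite{Win} proved that, under the open set condition, the normalized tube volume of a self-similar set converges to the normalized Hausdorff measure.
Kesseb\"ohmer and Kombrink \cite{KK} studied self-conformal subsets of the line.
These arguments use conformality: a ball pulled back by a long composition of the maps is still almost a ball.

\subsection{Self-affine sets}

Let $d,m\ge2$ and $f_i(x)=A_ix+b_i$ for $1\le i\le m$, with $A_i\in\GL_d(\R)$ and $\|A_i\|<1$.
The self-affine set $K$ is the nonempty compact set with $K=\bigcup_if_iK$.
For a word $w=i_1\dots i_n$, possibly empty, write $|w|=n$, $A_w=A_{i_1}\cdots A_{i_n}$ and $f_w=f_{i_1}\circ\dots\circ f_{i_n}$.
A sequence $\omega\in\Sigma=\{1,\dots,m\}^{\mathbb N}$ has prefixes $\omega|n$ and codes the point $x(\omega)=\lim_nf_{\omega|n}(0)$.
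The cylinder $[w]$ is the set of sequences with prefix $w$.

Let $\sigma_1(M)\ge\dots\ge\sigma_d(M)$ be the singular values of $M$, with $\sigma_0=\infty$ and $\sigma_{d+1}=0$.
For $0\le r<d$ with integer part $j$, put $\varphi^r=\sigma_1\cdots\sigma_j\,\sigma_{j+1}^{r-j}$, and for $r\ge d$ put $\varphi^r=|\det|^{r/d}$.
The \emph{affinity dimension} is the unique $s$ with
\begin{equation}\label{eq:affdim}
\lim_{n\to\infty}\Big(\sum_{|w|=n}\varphi^s(A_w)\Big)^{1/n}=1 .
\end{equation}

Falconer \cite{Fal88} proved that the Hausdorff and box dimensions of $K$ equal $\min\{s,d\}$ for almost all translations, under a bound on $\|A_i\|$ that Solomyak \cite{Sol} improved to $1/2$.
If $s>d$, almost every such set has positive volume \cite{JPS}.
For individual sets, the dimension formula is known under a projection condition \cite{Fal92} and for separated planar sets with strongly irreducible, non-conformal linear parts \cite{BHR}.
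Hausdorff measure and Ahlfors regularity are studied in \cite{BKY}.
To our knowledge, no general result on the convergence of $\eps^{s-d}|K^\eps|$ or of the normalized tube measure was available beyond conformal systems.
Table~\ref{tab:comparison} compares the closest results with ours.

\begin{table}[!htbp]
\centering
\caption{What is known about the tube $K^\eps$ as $\eps\to0$. Here $s<d$, and the almost-everywhere statements assume $\|A_i\|<1/2$.}
\label{tab:comparison}
\footnotesize
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\linewidth}>{\raggedright\arraybackslash}p{0.23\linewidth}>{\raggedright\arraybackslash}p{0.18\linewidth}>{\raggedright\arraybackslash}p{0.32\linewidth}@{}}
\toprule
Result & Linear parts & Translations & Conclusion\\
\midrule
\cite{Gat,Win} & non-lattice similarities & open set condition & $\eps^{s-d}|K^\eps|\to c>0$, and the tube measure converges\\
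\addlinespace
\cite{Fal88,Sol} & arbitrary & almost all & $|K^\eps|=\eps^{d-s+o(1)}$\\
\midrule
Theorem~\ref{theo:tube} & Zariski dense, $s\notin\mathbb Z$ & all & $\eps^{s-d}|K^\eps|\to c\ge0$, and the rescaled tube measure converges\\
\addlinespace
Theorem~\ref{theo:ae} & Zariski dense, $s\notin\mathbb Z$ & almost all & $c>0$\\
\bottomrule
\end{tabular}
\end{table}

Several ideas in our proofs come from earlier work.
The weights $\varphi^s(A_w)$ are those of K\"aenm\"aki's equilibrium state \cite{Kae}.
Proposition~\ref{prop:flag} and Lemma~\ref{lem:kesten} adapt to these weights the martingale method of Guivarc'h and Raugi \cite{GR} and the renewal theory of Kesten \cite{Kes} and of Guivarc'h and Le Page \cite{GL}.
Li and Sahlsten \cite{LS} applied matrix renewal theory to Fourier transforms of self-affine measures.
The fibred appearance of magnified self-affine sets is described in \cite{BK,Kem}.
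The proof of Theorem~\ref{theo:ae} is the transversality estimate of \cite{Fal88,Sol}, used at the critical exponent in the spirit of \cite{PSS}.
The new steps are those of Section~\ref{sec:volume}.

\section{The MaxEnt Posterior on a Self-Affine Set}\label{sec:results}

\subsection{The tube formula}

\begin{defi}[Admissible linear parts]\label{def:adm}
The tuple $(A_1,\dots,A_m)$ is \emph{Zariski dense} if the matrices $(\det A_w)^{-1/d}A_w$, over the words with $\det A_w>0$, form a Zariski dense subset of $\SL_d(\R)$.
It is \emph{admissible} if, in addition, $s<d$ and $s$ is not an integer.
We then write $s=k+\theta$ with $k\in\{0,\dots,d-1\}$ and $0<\theta<1$, and $\varphi=\varphi^s$.
\end{defi}

A set of dimension $k+\theta$ has no tangent space of its own dimension, so we use a pair of subspaces.
Let $\F$ be the compact space of flags $\xi=(\xi_k\subset\xi_{k+1})$ in $\R^d$ with $\dim\xi_j=j$.
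We identify $\xi_j$ with a unit $j$-vector, up to sign.
For $M\in\GL_d(\R)$, let $J_j(M,\xi)=|(\ext jM)\xi_j|$ be the factor by which $M$ multiplies volume in $\xi_j$, with $J_0=1$.
Put
\[
\rho(M,\xi)=J_k(M,\xi)^{1-\theta}J_{k+1}(M,\xi)^{\theta}.
\]
Then $\rho(MM',\xi)=\rho(M,M'\xi)\rho(M',\xi)$ and $\rho(M,\xi)\le\varphi(M)=\|\ext kM\|^{1-\theta}\|\ext{k+1}M\|^\theta$.

\begin{prop}[Tangent flag]\label{prop:flag}
Let the linear parts be admissible.
There is a unique probability measure $\kappa$ on $\F$ such that
\begin{equation}\label{eq:kappa}
\sum_i\int\rho(A_i,\xi)\,\psi(A_i\xi)\dd\kappa(\xi)=\int\psi\dd\kappa,\qquad\psi\in C(\F).
\end{equation}
The function $H(M)=\int\rho(M,\xi)\dd\kappa(\xi)$ satisfies, for some constant $C$,
\begin{equation}\label{eq:H}
C^{-1}\varphi(M)\le H(M)\le\varphi(M),\qquad\sum_iH(MA_i)=H(M),
\end{equation}
so that $Q[w]=H(A_w)$ defines a probability measure on $\Sigma$.
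For $Q$-almost every $\omega$ there is a flag $\xi(\omega)$ such that, for $j=k,k+1$, every limit point of $\ext jA_{\omega|n}/\|\ext jA_{\omega|n}\|$ has rank one and image $\R\xi_j(\omega)$.
For every word $w$ and Borel $\psi\ge0$,
\begin{equation}\label{eq:law}
\int_{[w]}\psi(\xi(\omega))\dd Q(\omega)=\int\rho(A_w,\zeta)\,\psi(A_w\zeta)\dd\kappa(\zeta).
\end{equation}
\end{prop}

\begin{proof}See Appendix~\ref{app:flag}.\end{proof}

Thus $\xi_j(\omega)$ is the limiting span of the $j$ longest axes of the ellipsoid $A_{\omega|n}B$, where $B$ is the closed unit ball.
Neither $Q$ nor $\xi$ depends on the translations.

Let $g$ be a continuous Riemannian metric on $\R^d$, with distance $\dist_g$ and volume $\vol_g$.
Write $|\xi_j|_{g,x}$ for the $g_x$-volume of a Euclidean unit cube in $\xi_j$.
We define the \emph{fractional induced volume} $\mathfrak m_g$ on $K$ by
\begin{equation}\label{eq:mg}
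\int\psi\dd\mathfrak m_g=\int_\Sigma\psi(x(\omega))\;|\xi_k(\omega)|_{g,x(\omega)}^{1-\theta}\;|\xi_{k+1}(\omega)|_{g,x(\omega)}^{\theta}\dd Q(\omega).
\end{equation}

\begin{theo}[Tube formula]\label{theo:tube}
Let the linear parts be admissible and the translations arbitrary.
There is a constant $c\in[0,\infty)$ such that, for every continuous Riemannian metric $g$ and every continuous $\psi:\R^d\to\R$,
\begin{equation}\label{eq:tube}
\lim_{\eps\downarrow0}\ \eps^{s-d}\int_{\{\dist_g(\cdot,K)\le\eps\}}\psi\dd\vol_g=c\int\psi\dd\mathfrak m_g .
\end{equation}
In particular, $\eps^{s-d}|K^\eps|\to c$ for the Euclidean metric.
\end{theo}

\begin{proof}See Section~\ref{sec:volume} and Appendix~\ref{app:tube}.\end{proof}

\begin{cor}[MaxEnt posterior]\label{cor:posterior}
In Theorem~\ref{theo:tube}, suppose that $c>0$.
Let $g$ be a continuous Riemannian metric, and let $\nu=p\,\vol_g$ be a prior with $p$ continuous on $\R^d$ and positive on $K$.
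Then the MaxEnt posterior for $\dist_g$ exists, and
\begin{equation}\label{eq:posterior}
\nu(\mathrm{d}x\mid K)=\frac{p(x)\,\mathfrak m_g(\mathrm{d}x)}{\int p\dd\mathfrak m_g}.
\end{equation}
Conditioning on the shrinking tubes $\{\dist_g(\cdot,K)\le\eps\}$ has the same limit.
\end{cor}

\begin{proof}See Appendix~\ref{app:tube}.\end{proof}

\begin{rem}[Relation to the induced volume]
On a smooth $j$-dimensional submanifold, the induced volume of $g$ has density $|T_x|_{g,x}$ with respect to the Euclidean one, where $T_x$ is the tangent space.
Formula \eqref{eq:mg} takes a weighted geometric mean of this density over the two dimensions adjacent to $s$.
\end{rem}

\subsection{Positivity of the constant}

\begin{theo}[Typical translations]\label{theo:ae}
Let the linear parts be admissible, with $\max_i\|A_i\|<1/2$.
Then $c>0$ for Lebesgue-almost every $(b_1,\dots,b_m)$.
For these translations, $K$ is Minkowski measurable in dimension $s$, and \eqref{eq:posterior} holds for all the metrics and priors of Corollary~\ref{cor:posterior}.
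\end{theo}

\begin{cor}[Typical systems]\label{cor:ae}
Fix $d,m\ge2$.
For Lebesgue-almost every $(A_i,b_i)_{i\le m}$ with $\max_i\|A_i\|<1/2$, the set $K$ is Minkowski measurable in dimension $\min\{s,d\}$.
Moreover, the MaxEnt posterior on $K$ exists for all the metrics and priors of Corollary~\ref{cor:posterior}.
\end{cor}

\begin{proof}See Appendix~\ref{app:ae} for both statements.\end{proof}

We turn to individual sets.
The \emph{strong open set condition} asks for an open set $U$ that meets $K$ and whose images $f_iU$ are disjoint subsets of $U$.
The transposes of an admissible tuple are admissible, with the same $s$.
Let $\kappa^*$ be the measure that Proposition~\ref{prop:flag} attaches to them.

\begin{theo}[Projection criterion]\label{theo:osc}
Let the linear parts be admissible with $d-1<s<d$, and assume the strong open set condition.
Then $c>0$ if and only if the orthogonal projection of $K$ on $\eta_{d-1}$ has positive $(d-1)$-dimensional volume for a set of flags $\eta$ of positive $\kappa^*$-measure.
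In particular, $c>0$ if $d=2$ and $K$ is connected.
\end{theo}

\begin{proof}See Appendix~\ref{app:osc}.\end{proof}

\begin{rem}[The introductory example]
Suppose that none of the maps in \eqref{eq:gasket} is a homothety.
Each $A_i$ then has two distinct positive eigenvalues, with eigenvectors along the two sides at $z_i$.
Its normalized powers are Zariski dense in a torus, and the Lie algebras of the three tori span $\mathfrak{sl}_2(\R)$.
So the tuple is Zariski dense.
For marked points close to the midpoints, $s$ is close to $\log3/\log2$.
The set $K$ is connected, and the open triangle gives the strong open set condition.
Hence \eqref{eq:posterior} answers the question of Section~\ref{sec:intro}.
\end{rem}

\subsection{A self-affine set with no posterior}

\begin{prop}[Failure without Zariski density]\label{prop:fail}
Let $A_1=\operatorname{diag}(\frac14,\frac1{16})$ and $A_2=\operatorname{diag}(\frac1{16},\frac14)$, for which $0<s<1$.
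Suppose that the fixed points of $f_1$ and $f_2$ differ by $(l_1,l_2)$, where $l_1l_2\ne0$ and $|l_1/l_2|\notin4^{\mathbb Z}$; this holds for almost all translations.
Take the Euclidean metric and the uniform prior on an open disc containing $K$.
Then the pre-posteriors \eqref{eq:pre} do not converge.
\end{prop}

\begin{proof}See Appendix~\ref{app:fail}.\end{proof}

\section{Computing the Tube Volume}\label{sec:volume}

From now on the linear parts are admissible, unless stated otherwise.
The letter $C$ denotes a finite constant that may change from line to line.
Put
\[
N(M)=|MK+B|,\qquad \ell(M)=\log\sigma_{k+1}(M),\qquad \tau(M,\xi)=\log\frac{J_k(M,\xi)}{J_{k+1}(M,\xi)} .
\]
The core of Theorem~\ref{theo:tube} is the formula
\begin{equation}\label{eq:main}
\lim_{t\to\infty}t^{-s}N(tM)=c\,H(M)\qquad\text{for every }M\in\GL_d(\R).
\end{equation}
To prove it, we cut $tMK$ into pieces whose $(k+1)$-st axis has length of order one.
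We need the volume around one piece, a way to sum over the pieces, and a bound on their overlaps.

Let $\tau_-=-\log\max_i\|A_i\|>0$ and $\tau_+=\log\max_i\|A_i^{-1}\|$.
Multiplying a matrix by $A_i$, on either side, lowers $\ell$ by an amount in $[\tau_-,\tau_+]$.
The cocycle $\tau$ is additive, and $\tau(A_i,\xi)$ and $\tau(A_i^\top,\xi)$ also lie in $[\tau_-,\tau_+]$.
A \emph{cut set} is a finite set $W$ of words whose cylinders partition $\Sigma$.
By \eqref{eq:H}, $\sum_{w\in W}H(MA_w)=H(M)$.
Each sequence has boundedly many prefixes with $\ell(A_w)$ in a given unit interval, and $\varphi(A_w)\le CQ[w]$, so
\begin{equation}\label{eq:slab}
\sum_{w:\ u\le\ell(A_w)\le u+1}\varphi(A_w)\le C\qquad(u\in\R).
\end{equation}
Moreover,
\begin{equation}\label{eq:upper}
N(M)\le C\varphi(M)\qquad\text{if }\ell(M)\ge0 .
\end{equation}
Indeed, let $W$ consist of the minimal words with $\ell(MA_w)<0$.
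For $w\in W$ we have $\ell(MA_w)\ge-\tau_+$, so $N(MA_w)\le C\prod_j\max\{\sigma_j(MA_w),1\}\le CH(MA_w)$.
Summing over $W$ gives \eqref{eq:upper}.

\subsection{The volume around one piece}

Most pieces are very long in $k$ directions and very thin in $d-k-1$ directions.

\begin{defi}[Conical convergence]
A sequence $M_n\in\GL_d(\R)$ \emph{converges conically} to $(\eta,u)\in\F\times\R$ if
\[
\ell(M_n)\to u,\qquad\sigma_k(M_n)\to\infty,\qquad\sup_n\|M_n|_{\eta_k^\perp}\|<\infty,\qquad\|M_n|_{\eta_{k+1}^\perp}\|\to0 .
\]
A function $\Phi$ on $\GL_d(\R)$ has \emph{boundary value} $\Phi_\infty:\F\times\R\to\R$ if $\Phi(M_n)\to\Phi_\infty(\eta,u)$ along every such sequence, and $\Phi_\infty$ is Borel and continuous in $u$.
\end{defi}

Write $\Pi_E$ for the orthogonal projection on a subspace $E$, and $\ee_\eta$ for a unit vector of $\eta_{k+1}$ orthogonal to $\eta_k$.
For a nonempty compact set $X$ and $r>0$, let
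\[
V_X(\eta,r)=\Leb^{k+1}\big(\Pi_{\eta_{k+1}}X+[-r,r]\,\ee_\eta\big),
\]
where $\Leb^{k+1}$ is Lebesgue measure on $\eta_{k+1}$.
The projection is thickened in one direction only.
Slicing along $\ee_\eta$ shows that $V_X$ is concave, hence continuous, in $r$.
In $\eta$ it is upper semicontinuous, and we use no further regularity.

\begin{lem}[Boundary value of the volume]\label{lem:flat}
For every nonempty compact $X$, the function $M\mapsto|MX+B|/\varphi(M)$ has boundary value
\[
e^{(1-\theta)u}\int_{z\in\R^{d-k-1},\ |z|<1}V_X\big(\eta,e^{-u}\sqrt{1-|z|^2}\big)\dd z ,
\]
where the integral means evaluation at $z=0$ if $k=d-1$.
For $A\in\GL_d(\R)$, the function $M\mapsto\ell(MA)$ has boundary value $u-\tau(A^\top,\eta)$.
\end{lem}

\begin{proof}See Appendix~\ref{app:flat}.\end{proof}

\subsection{Summing over the pieces}

The usual renewal theorem applies to continuous functions of the flag.
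Conical convergence allows us to use merely measurable ones.

\begin{prop}[Renewal with boundary values]\label{prop:renewal}
There is $\gamma>0$, depending only on the linear parts, with the following property.
Let $\Phi$ be bounded, vanish when $|\ell|$ is large, and have a boundary value $\Phi_\infty$.
Then for every $M\in\GL_d(\R)$,
\[
\lim_{t\to\infty}\sum_w\varphi(MA_w)\,\Phi(tMA_w)=\frac{H(M)}\gamma\int_\F\int_\R\Phi_\infty(\eta,u)\dd u\dd\kappa^*(\eta).
\]
\end{prop}

\begin{proof}See Appendix~\ref{app:renewal}.\end{proof}

The \emph{excess} of a finite family of measurable sets is
\[
\exc(X_w)_w=\sum_w|X_w|-\Big|\bigcup_wX_w\Big|=\int\Big(\sum_w\mathbf 1_{X_w}-1\Big)_+ .
\]
For subsets of a subspace we use the Lebesgue measure of that subspace.
The excess increases when the sets or the family are enlarged.
The next proposition replaces a separation condition.

\begin{prop}[Overlaps]\label{prop:overlap}
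Let the translations be arbitrary and fix $C_0>0$. Then
\[
\lim_{L\to\infty}\ \limsup_{t\to\infty}\ \sup_W\ t^{-s}\exc(tf_wK+B)_{w\in W}=0,
\]
where $W$ ranges over the cut sets whose words all satisfy $L\le\ell(tA_w)\le L+C_0$, and $\sup\emptyset=0$.
\end{prop}

\begin{proof}See Appendix~\ref{app:overlap}.\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Let $\chi(u)=\min\{1,\max\{0,u\}\}$, and set
\[
\widetilde N(M)=\chi(\ell(M))N(M),\qquad D(M)=\widetilde N(M)-\sum_i\widetilde N(MA_i).
\]
Since $\widetilde N(tMA_w)=0$ for long words, telescoping gives $N(tM)=\sum_wD(tMA_w)$ for large $t$.
For $L\ge1+\tau_+$, put
\begin{equation}\label{eq:PhiL}
\Phi^L(M)=\chi\big(L+1-\ell(M)\big)\,D(M)/\varphi(M).
\end{equation}
This function is bounded by \eqref{eq:upper}, and it vanishes unless $0\le\ell(M)\le L+1$.
It has a boundary value by Lemma~\ref{lem:flat}, applied to $K$ and to the sets $f_iK$.
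By Proposition~\ref{prop:renewal}, there is a number $c_L$, independent of $M$, with
\[
\sum_w\varphi(MA_w)\Phi^L(tMA_w)\longrightarrow c_LH(M).
\]
This sum differs from $t^{-s}N(tM)$ by at most $t^{-s}\sum|D(tMA_w)|$, summed over the words with $\ell(tMA_w)>L$.
For such a word, $-D(tMA_w)=\sum_iN(tMA_{wi})-N(tMA_w)\ge0$.
Let $W$ be the cut set of minimal words with $\ell(tMA_w)\le L$, and let $t'=t/\|M^{-1}\|$.
The error telescopes to
\[
t^{-s}\exc(tMf_wK+B)_{w\in W}\le C_M\,t^{-s}\exc(t'f_wK+B)_{w\in W},
\]
where we used $M^{-1}B\subset\|M^{-1}\|B$.
The words of $W$ satisfy $|\ell(t'A_w)-L|\le C_M$, so Proposition~\ref{prop:overlap} gives
\[
\lim_{L\to\infty}\limsup_{t\to\infty}\big|t^{-s}N(tM)-c_LH(M)\big|=0 .
\]
Taking $M=I$ shows that $c_L$ converges to some $c\in[0,\infty)$, and \eqref{eq:main} follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

In \cite{TL}, the metric is part of the model and can be tested on data.
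Formula \eqref{eq:posterior} shows how much of it a single null event can reveal.
Take $d=2$ and a constant metric $|Mx|$.
The metric enters the posterior through the weight $|M\xi_1|^s$ if $s<1$, and through $|M\xi_1|^{2-s}$ if $s>1$.
Suppose that $c>0$ and the sets $f_iK$ are disjoint.
If $M$ and $M'$ give the same posterior for one prior, then $|M\xi_1|/|M'\xi_1|$ is constant on the support of $\kappa$.
This support contains at least three lines, by Zariski density, so the two metrics are proportional.
Conditioning on a straight segment, by contrast, gives the same posterior for all constant metrics.

Proposition~\ref{prop:fail} shows that declaring a metric does not always define a posterior, even for a simple set and a uniform prior.
In that example, horizontal and vertical pieces contribute volumes of the same order that oscillate out of phase.
Zariski density mixes the directions and removes the oscillation.

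We have not proved existence of the posterior for every Zariski dense system.
Integer values of $s$ are excluded throughout.
If $c=0$, as happens for instance when the upper box dimension of $K$ is less than $s$, Theorem~\ref{theo:tube} does not determine the normalized tube measure.
We also obtain no rate of convergence.

\appendix
\counterwithin{theo}{section}

\section{Products of Matrices}

A matrix $G$ is \emph{loxodromic} if its eigenvalues have distinct moduli.
Let $\lambda(G)\in\R^d$ list the logarithms of these moduli in decreasing order.
We quote one result on Zariski dense semigroups.

\begin{theo}[{\cite[Chapters~6 and~7]{BQ}}]\label{theo:benoist}
A Zariski dense subsemigroup $\Gamma$ of $\SL_d(\R)$ contains loxodromic elements.
The vectors $\lambda(GG')-\lambda(G)-\lambda(G')$, with $G,G',GG'\in\Gamma$ loxodromic, generate a dense subgroup of $\{y\in\R^d:\sum_jy_j=0\}$.
\end{theo}

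For loxodromic $G$, let $G^+\in\F$ be the flag spanned by its leading eigenvectors, so that $\tau(G,G^+)=-\lambda_{k+1}(G)$.
The vectors in Theorem~\ref{theo:benoist} do not change when the matrices are multiplied by scalars.
Hence the numbers $\tau(G,G^+)$, over the loxodromic products $G=A_w$, generate a dense subgroup of $\R$.

We also use two elementary facts.
\begin{itemize}
\item[(F1)] \emph{Given a flag $\zeta$ and finitely many nonzero linear maps, each defined on $\ext k\R^d$ or on $\ext{k+1}\R^d$, there is a word $w$ such that none of them vanishes on the corresponding component of $A_w\zeta$.}
For each such map $Y$, the polynomial $G\mapsto|Y(\ext jG)\zeta_j|^2$ is not identically zero on the connected analytic manifold $\SL_d(\R)$.
Neither is the product of these polynomials, and Zariski density applies.

\item[(F2)] \emph{Suppose that, under a probability measure on $\Sigma$, each letter has conditional probability at least $\delta>0$ given the preceding ones. If $y(\omega|n)$ is a bounded martingale, then almost surely $y((\omega|n)w)-y(\omega|n)\to0$ for every word $w$.}
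Indeed, orthogonality of the increments gives
\[
\delta^{|w|}\sum_n\E\big|y((\omega|n)w)-y(\omega|n)\big|^2\le\sum_n\E\big|y(\omega|(n+|w|))-y(\omega|n)\big|^2<\infty .
\]
\end{itemize}
For loxodromic $G$, the normalized powers $\ext jG^{2n}/\|\ext jG^{2n}\|$ converge to a map of rank one with image $\R G_j^+$.
So (F1) shows that for every flag $\zeta$ there is a word $w$ with $G^nA_w\zeta\to G^+$.

Let $\mathcal Z$ be the compact closure of the set of pairs
\[
Z(M)=\Big(\frac{\ext kM}{\|\ext kM\|},\ \frac{\ext{k+1}M}{\|\ext{k+1}M\|}\Big),\qquad M\in\GL_d(\R).
\]
Right multiplication followed by normalization defines a continuous map $Z\mapsto ZM$ of $\mathcal Z$.
For $Z=(Z_k,Z_{k+1})\in\mathcal Z$, put $\rho(Z,\xi)=|Z_k\xi_k|^{1-\theta}|Z_{k+1}\xi_{k+1}|^\theta\le1$.
Where this is positive, the image flag $Z\xi$ is defined and depends continuously on $(Z,\xi)$.
So for $\psi\in C(\F)$, the function $\rho(Z,\xi)\psi(Z\xi)$, extended by zero, is continuous on $\mathcal Z\times\F$.
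Note that $\rho(M,\xi)=\varphi(M)\rho(Z(M),\xi)$.

\subsection{Proof of Proposition~\ref{prop:flag}}\label{app:flag}

\begin{proof}
By the Schauder--Tychonoff theorem, some probability measure $\kappa$ satisfies \eqref{eq:kappa} with the right side multiplied by a constant $\alpha>0$.
Each $A_i$ maps the support of $\kappa$ into itself.
By (F1), the continuous function $Z\mapsto\int\rho(Z,\xi)\dd\kappa(\xi)$ is positive on $\mathcal Z$.
This gives the bounds in \eqref{eq:H}.
Since $\sum_{|w|=n}H(A_w)=\alpha^n$, \eqref{eq:affdim} forces $\alpha=1$.
The identity in \eqref{eq:H} is \eqref{eq:kappa} for $\psi=\rho(M,\cdot)$.

Define probability measures $\kappa_Z$, depending continuously on $Z\in\mathcal Z$, by
\[
\kappa_Z(\psi)=\frac{\int\rho(Z,\xi)\psi(Z\xi)\dd\kappa(\xi)}{\int\rho(Z,\xi)\dd\kappa(\xi)} .
\]
By \eqref{eq:kappa}, $\kappa_{Z(A_{\omega|n})}(\psi)$ is a $Q$-martingale.
So these measures converge almost surely to a probability measure $\kappa_\omega$.
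By \eqref{eq:H}, the conditional probabilities of the letters are bounded below.
Apply (F2) to a countable dense set of functions $\psi$.
Almost surely, every limit point $Z$ of $Z(A_{\omega|n})$ then satisfies
\[
\kappa_{ZA_w}=\kappa_\omega\qquad\text{for all words }w .
\]
Fix a loxodromic product $G$.
If $\rho(Z,A_wG^+)>0$, then $ZA_wG^{2n}$ tends to a pair of maps of rank one, and $\kappa_\omega$ is the Dirac mass at $ZA_wG^+$.
Such a word exists by (F1), so $\kappa_\omega$ is the Dirac mass at some flag $\xi(\omega)$.
Suppose that the image of $Z_j$ is not the line $\R\xi_j(\omega)$.
Apply (F1) to $Z_k$, to $Z_{k+1}$, and to $Z_j$ modulo that line.
We get a word with $\rho(Z,A_wG^+)>0$ and $ZA_wG^+\ne\xi(\omega)$, a contradiction.
Finally, the martingale is the conditional expectation of its limit $\psi(\xi(\omega))$, which is \eqref{eq:law}.

These arguments apply to any solution of \eqref{eq:kappa}.
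Uniqueness is proved in Lemma~\ref{lem:kesten} and is not used before that.
\end{proof}

\subsection{Reading words backwards}

Apply what we have proved to the transposes $A_i^\top$.
This gives $\kappa^*$, $H^*$, a measure $Q^*$ with expectation $\E^*$, and a limit flag $\eta=\eta(\omega)$ with law $\kappa^*$.
Put
\[
S_n=A_{\omega_n}\cdots A_{\omega_1},\qquad\zeta^{(n)}=(S_n^\top)^{-1}\eta ,
\]
so that $Q^*[\omega|n]=H^*(S_n^\top)$.
By \eqref{eq:law}, for Borel $\Psi\ge0$,
\begin{equation}\label{eq:reverse}
\sum_w\int\rho(A_w^\top,\zeta)\,\Psi(A_w,\zeta)\dd\kappa^*(\zeta)=\E^*\sum_{n\ge0}\Psi(S_n,\zeta^{(n)}).
\end{equation}
The rank-one property shows that, $Q^*$-almost surely,
\begin{equation}\label{eq:gaps}
\frac{\sigma_k(S_n)}{\sigma_{k+1}(S_n)}\to\infty,\qquad
\frac{\sigma_{k+2}(S_n)}{\sigma_{k+1}(S_n)}\to0,\qquad
\frac{J_j(MS_n,\xi)}{\|\ext j(MS_n)\|}\to|\langle\eta_j,\xi_j\rangle|
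\end{equation}
for all $M\in\GL_d(\R)$, $\xi\in\F$ and $j=k,k+1$.

Say that a flag $\zeta$ is \emph{$\delta$-good} for $S\in\GL_d(\R)$ if $\rho(S^\top,\zeta)\ge\delta\varphi(S)$.
This property does not change when $S$ is multiplied by a scalar.

\begin{lem}\label{lem:good}
Let $\zeta$ be $\delta$-good for $S$, and let $\eta=S^\top\zeta$. Then for $j=k,k+1$ and $z\in\R^d$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|Sz|\le C_\delta\big(|\Pi_{\zeta_j}Sz|+\sigma_{j+1}(S)|z|\big)$; in particular $\|S|_{\eta_j^\perp}\|\le C_\delta\,\sigma_{j+1}(S)$;
\item $|\Pi_{\eta_j}z|\le C_\delta\,|\Pi_{\zeta_j}Sz|/\sigma_j(S)$;
\item $|\tau(S^\top,\zeta)+\ell(S)|\le C_\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $0<\theta<1$, the number $J=J_j(S^\top,\zeta)$ lies between $C_\delta^{-1}\|\ext jS\|$ and $\|\ext jS\|$.
This gives (c).
Parts (a) and (b) are trivial for $j=0$, so let $j\ge1$.

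For a unit vector $y$, write $S^\top y=S^\top y'+y''$ with $y'\in\zeta_j$ and $y''\perp\eta_j$.
Then $J|y''|=|(\ext{j+1}S^\top)(\zeta_j\wedge y)|\le\|\ext jS\|\sigma_{j+1}(S)$.
By Cramer's rule, the coordinates of $y'$ in an orthonormal basis of $\zeta_j$ have modulus at most $\|\ext jS\|/J$.
Now (a) follows from $\langle Sz,y\rangle=\langle Sz,y'\rangle+\langle z,y''\rangle$ and $\Pi_{\zeta_j}S=\Pi_{\zeta_j}S\Pi_{\eta_j}$.

The least singular value of $S^\top:\zeta_j\to\eta_j$ is at least $J/\|\ext{j-1}S\|\ge\sigma_j(S)/C_\delta$.
Its adjoint is $\Pi_{\zeta_j}S:\eta_j\to\zeta_j$, which gives (b).
\end{proof}

Let $(\zeta\,|\,\xi)=|\langle\zeta_k,\xi_k\rangle|^{1-\theta}|\langle\zeta_{k+1},\xi_{k+1}\rangle|^\theta$ and $h(\xi)=\int(\zeta\,|\,\xi)\dd\kappa^*(\zeta)$.
The function $h$ is continuous, and it is positive by (F1).
We have $\rho(S,\xi)(\zeta\,|\,S\xi)=\rho(S^\top,\zeta)(S^\top\zeta\,|\,\xi)$, so \eqref{eq:law} gives
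\begin{equation}\label{eq:cond}
\E^*\big[(\eta\,|\,\xi)\ \big|\ \omega|n\big]=\frac{\rho(S_n,\xi)\,h(S_n\xi)}{H^*(S_n^\top)} .
\end{equation}
Let $P_\xi$ be the probability measure with density $(\eta\,|\,\xi)/h(\xi)$ with respect to $Q^*$, and $\E_\xi$ its expectation.
By \eqref{eq:cond}, under $P_\xi$ the flags $S_n\xi$ form a Markov chain.
From $\zeta$ it moves to $A_i\zeta$ with probability $p_i(\zeta)=\rho(A_i,\zeta)h(A_i\zeta)/h(\zeta)$, which is bounded below.
By \eqref{eq:kappa}, the measure $h\kappa$ is stationary.
Put
\[
\gamma=\int\sum_ip_i(\xi)\,\tau(A_i,\xi)\,h(\xi)\dd\kappa(\xi)>0 .
\]

\begin{lem}\label{lem:kesten}
Let $\xi\in\F$, and let $\psi_\omega\in C_c(\F\times\R)$ depend measurably on $\omega$.
Suppose that the $\psi_\omega$ are uniformly bounded and supported in sets $\F\times I_\omega$, where the intervals $I_\omega$ have bounded length.
Then
\[
\lim_{T\to\infty}\E_\xi\sum_{n\ge0}\psi_\omega\big(S_n\xi,T-\tau(S_n,\xi)\big)=\frac1\gamma\,\E_\xi\iint\psi_\omega(\zeta,u)\,h(\zeta)\dd u\dd\kappa(\zeta).
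\]
Moreover, \eqref{eq:kappa} has only one solution among probability measures.
\end{lem}

\begin{proof}
The number of nonzero terms is bounded, because $\tau(S_n,\xi)$ grows by at least $\tau_-$ at each step.
First let $\psi_\omega=\psi$ be deterministic, and call the expectation $U(\xi,T)$.

\emph{Step 1: $U$ is uniformly continuous.}
We have
\[
h(\xi)U(\xi,T)=\sum_w\varphi(A_w)\,\Theta\big(Z(A_w),\xi,T+\ell(A_w)\big),
\]
where
\[
\Theta(Z,\xi,u)=\rho(Z,\xi)\,h(Z\xi)\,\psi\Big(Z\xi,\ u+\log\frac{|Z_{k+1}\xi_{k+1}|}{|Z_k\xi_k|}\Big)
\]
is continuous on $\mathcal Z\times\F\times\R$.
If $\Theta\ne0$, one of the numbers $|Z_j\xi_j|\le1$ is at most $Ce^{-|u|}$.
Hence $|\Theta|\le Ce^{-\min\{\theta,1-\theta\}|u|}$.
By \eqref{eq:slab}, the terms with large $|T+\ell(A_w)|$ have a uniformly small sum, and the other terms have bounded total weight.
The claim follows from the uniform continuity of $\Theta$.

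\emph{Step 2: the limits of $U$ are constant.}
By the Arzel\`a--Ascoli theorem, every sequence $T_l\to\infty$ has a subsequence along which $U(\cdot,\cdot+T_l)$ converges locally uniformly.
The limit $F$ is bounded and uniformly continuous.
The Markov property gives
\begin{equation}\label{eq:poisson}
U(\xi,T)=\psi(\xi,T)+\sum_ip_i(\xi)\,U\big(A_i\xi,T-\tau(A_i,\xi)\big),
\end{equation}
and $F$ satisfies the same equation without $\psi$.
So $F(S_n\xi,T-\tau(S_n,\xi))$ is a bounded $P_\xi$-martingale.
Apply (F2) for rational $T$ and use uniform continuity.
Almost surely there is a uniformly continuous function $y$ such that
\[
F\big(A_wS_n\xi,\ T-\tau(A_wS_n,\xi)\big)\to y(T)\qquad\text{for all }w\text{ and }T .
\]
Pass to a subsequence along which $S_n\xi\to\zeta$ and $F(\cdot,\cdot-\tau(S_n,\xi))$ converges locally uniformly to some $\widetilde F$.
Then $\widetilde F$ is uniformly continuous, and
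\[
\widetilde F(A_w\zeta,T)=y\big(T+\tau(A_w,\zeta)\big)\qquad\text{for all }w\text{ and }T .
\]
Let $G$ be a loxodromic product, and choose $w$ with $G^nA_w\zeta\to G^+$.
Comparing the last identity at $G^nA_w\zeta$ and at $G^{n+1}A_w\zeta$ gives
\[
\sup_T\big|y\big(T+\tau(G,G^nA_w\zeta)\big)-y(T)\big|\to0 .
\]
So $\tau(G,G^+)$ is a period of $y$.
These periods generate a dense subgroup of $\R$, and therefore $y$ is constant.
Thus $F(\xi,T)=\E_\xi\,y(T)$ does not depend on $T$.
The set of flags where $F$ is maximal is closed and stable under every $A_i$, so it contains $G^+$.
The same holds for the minimum.
Hence $F$ is constant.

\emph{Step 3: the value of the constant.}
The function $U$ vanishes for very negative $T$.
Integrate \eqref{eq:poisson} against $h\kappa$ and over $(-\infty,T]$, and use stationarity on the left side.
For large $T$ this gives
\[
\int\sum_ip_i(\xi)\int_{T-\tau(A_i,\xi)}^TU(A_i\xi,u)\dd u\ h(\xi)\dd\kappa(\xi)=\iint\psi\,h\dd u\dd\kappa .
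\]
So $\gamma F=\iint\psi h\dd u\dd\kappa$, which proves the limit for deterministic $\psi$.
For a fixed choice of $\kappa^*$, the function $U$ does not involve $\kappa$.
The limit therefore determines $h\kappa$ up to a factor, and $\kappa$ is unique.

\emph{Step 4: random functions.}
The Markov property gives the result for $\psi_\omega=\mathbf 1_{[w]}(\omega)\psi$.
In general, after discarding an event of small probability, we may assume that all $I_\omega$ lie in one bounded open interval $I$.
Both sides are then continuous, uniformly in $T$, for the norm $\E_\xi\|\psi_\omega\|_\infty$.
Finite sums of functions $\mathbf 1_{[w]}\psi$ are dense in $L^1(P_\xi;C_0(\F\times I))$, and the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:renewal}}\label{app:renewal}

\begin{proof}
Let $\Phi$ vanish where $|\ell|>L$.
Every $(\eta,u)$ is a conical limit of matrices that are diagonal in an orthonormal basis adapted to $\eta$.
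So $\Phi_\infty$ is bounded and vanishes for $|u|>L$.
Constants may depend on $M$ and $\Phi$.
The sum in the proposition equals
\[
\E^*\sum_nR_n\,\Phi(tMS_n),\qquad R_n=\frac{\varphi(MS_n)}{H^*(S_n^\top)}\le C .
\]
Put $u_n=\ell(tMS_n)$, and call $n$ \emph{active} if $|u_n|\le L$.
The number of active indices is bounded, and they tend to infinity with $t$.

We first replace $\Phi(tMS_n)$ by $\Phi_\infty(\eta,u_n)$.
By \eqref{eq:reverse} and \eqref{eq:slab}, the expected number of active $n$ for which $\zeta^{(n)}$ is not $\delta$-good for $S_n$ is at most $C\delta$.
Fix $\omega$ satisfying \eqref{eq:gaps}, and take any sequence of pairs $(t,n)$ with $t\to\infty$, $n$ active and $\zeta^{(n)}$ $\delta$-good.
Along a subsequence, $u_n$ tends to some $u$.
By Lemma~\ref{lem:good}(a) and \eqref{eq:gaps}, $tMS_n$ then converges conically to $(\eta,u)$.
Hence $\Phi(tMS_n)-\Phi_\infty(\eta,u_n)\to0$.
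By dominated convergence, and then letting $\delta\to0$, the sum equals
\begin{equation}\label{eq:replaced}
\E^*\sum_nR_n\,\Phi_\infty(\eta,u_n)+o(1).
\end{equation}

By compactness there is a finite set $\Xi\subset\F$ such that $q(\zeta)=\sum_{\xi\in\Xi}(\zeta\,|\,\xi)$ is positive on $\F$.
Then $Q^*=\sum_{\xi\in\Xi}h(\xi)q(\eta)^{-1}P_\xi$.
Fix $\xi\in\Xi$.
Under $P_\xi$ we have $(\eta\,|\,\xi)>0$ almost surely.
By \eqref{eq:gaps}, \eqref{eq:cond} and martingale convergence,
\[
R_n\frac{h(S_n\xi)}{\rho(M,S_n\xi)}=\frac{\varphi(MS_n)}{\rho(MS_n,\xi)}\cdot\frac{\rho(S_n,\xi)h(S_n\xi)}{H^*(S_n^\top)}\longrightarrow1 .
\]
Also, by \eqref{eq:gaps}, as $n\to\infty$,
\[
u_n=\log t-\tau(S_n,\xi)-\tau(M,S_n\xi)+Y+o(1),\qquad Y=\log\frac{|\langle\eta_k,\xi_k\rangle|}{|\langle\eta_{k+1},\xi_{k+1}\rangle|}.
\]
By dominated convergence, the contribution of $\xi$ to \eqref{eq:replaced} is, up to $o(1)$, the expectation in Lemma~\ref{lem:kesten} with $T=\log t$ and
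\[
\psi_\omega(\zeta,u)=\frac{h(\xi)}{q(\eta)}\,\frac{\rho(M,\zeta)}{h(\zeta)}\,\Phi_\infty\big(\eta,\ u-\tau(M,\zeta)+Y\big).
\]
Its limit is $\gamma^{-1}H(M)\,\E_\xi\big[h(\xi)q(\eta)^{-1}\int\Phi_\infty(\eta,u)\dd u\big]$.
Summing over $\Xi$ proves the proposition, since $\eta$ has law $\kappa^*$ under $Q^*$.
\end{proof}

\section{Geometry of the Tubes}

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

\begin{proof}
Let $M_n$ converge conically to $(\eta,u)$, and write $\Pi=\Pi_{\eta_{k+1}}$.
Since $\|M_n-M_n\Pi\|\to0$, the singular values of $M_n$ and $M_n\Pi$ differ by $o(1)$.
So the ellipsoid $E_n=\{z\in\eta_{k+1}:|M_nz|\le1\}$ has one semi-axis tending to $e^{-u}$, and its other semi-axes tend to zero.
Because $\ee_\eta\perp\eta_k$, it contains a fixed segment $I_0=[-r_0,r_0]\ee_\eta$ with $r_0>0$.
Hence $E_n$ tends to $I=[-e^{-u},e^{-u}]\ee_\eta$ in the Hausdorff metric.
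We claim that
\begin{equation}\label{eq:needle}
\Leb^{k+1}(\Pi X+rE_n)\to V_X(\eta,re^{-u})\qquad(r>0).
\end{equation}
The upper bound holds because $\Pi X+rI$ is compact.
For the lower bound, fix $0<\beta<1$.
Choose a finite set $F\subset(1-\beta)I$ with $F+\beta I_0\supset(1-\beta)I$, and finite sets $F_n\subset(1-\beta)E_n$ converging to $F$ point by point.
By convexity, $E_n\supset F_n+\beta I_0$.
Translation is continuous in $L^1$, so
\[
\Leb^{k+1}(\Pi X+r\beta I_0+rF_n)\to\Leb^{k+1}(\Pi X+r\beta I_0+rF)\ge V_X\big(\eta,(1-\beta)re^{-u}\big).
\]
Letting $\beta\to0$ proves \eqref{eq:needle}.

The set $M_n\Pi X$ lies in a subspace of dimension $k+1$.
Slicing parallel to it gives
\[
|M_n\Pi X+rB|=J_{k+1}(M_n,\eta)\int_{|z|<r}\Leb^{k+1}\big(\Pi X+\sqrt{r^2-|z|^2}\,E_n\big)\dd z .
\]
Here $J_{k+1}(M_n,\eta)/\varphi(M_n)\to e^{(1-\theta)u}$.
By \eqref{eq:needle}, the integral converges to a continuous function of $r$.
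For $r<1<r'$ and large $n$, we have $M_n\Pi X+rB\subset M_nX+B\subset M_n\Pi X+r'B$.
This proves the first assertion.

For the second, let $j\in\{k,k+1\}$ and take an orthonormal basis adapted to $\eta_j$.
Every basis $j$-vector other than $\eta_j$ has a factor in $\eta_j^\perp$.
Its image under $\ext jM_n$ has norm at most $\|\ext jM_n\|\,\|M_n|_{\eta_j^\perp}\|/\sigma_j(M_n)=o(\|\ext jM_n\|)$.
Therefore $\|\ext j(M_nA)\|/\|\ext jM_n\|\to J_j(A^\top,\eta)$.
It remains to use $\sigma_{k+1}(M)=\|\ext{k+1}M\|/\|\ext kM\|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:overlap}}\label{app:overlap}

We first treat the thickened projections measured by $V_X$.
They transform exactly under linear maps, so the overlaps at successive scales form a telescoping sum.
We then compare the true tubes with them.

Let $S\in\GL_d(\R)$ and $\eta=S^\top\zeta$.
The map $\bar S=\Pi_{\zeta_{k+1}}S:\eta_{k+1}\to\zeta_{k+1}$ satisfies
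\begin{equation}\label{eq:barS}
\Pi_{\zeta_{k+1}}S=\bar S\,\Pi_{\eta_{k+1}},\qquad|\det\bar S|=J_{k+1}(S^\top,\zeta),\qquad\bar S\ee_\eta=\pm e^{-\tau(S^\top,\zeta)}\ee_\zeta .
\end{equation}
So the normalized volume $v_X(\eta,u)=e^{(1-\theta)u}V_X(\eta,e^{-u})$ obeys
\begin{equation}\label{eq:cov}
v_{SX}(\zeta,u)=\rho(S^\top,\zeta)\,v_X\big(S^\top\zeta,\ u-\tau(S^\top,\zeta)\big).
\end{equation}

\begin{lem}\label{lem:model}
There is a function $\epsilon(L)$, tending to zero as $L\to\infty$, with the following property.
Let $L\ge0$ and $T_0\in\R$, and let $W$ be a cut set with $T_0+\ell(A_w)\ge L$ for all $w\in W$.
Then for some $T\in[T_0,T_0+1]$,
\begin{equation}\label{eq:model}
\int\Big(\sum_{w\in W}v_{f_wK}(\zeta,T)-v_K(\zeta,T)\Big)\dd\kappa^*(\zeta)\le\epsilon(L).
\end{equation}
\end{lem}

\begin{proof}
Let $\Delta=\sum_iv_{f_iK}-v_K\ge0$.
By \eqref{eq:cov} and the equation \eqref{eq:kappa} for $\kappa^*$, for every $T>0$,
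\[
\int\!\!\int_0^T\sum_iv_{f_iK}\dd u\dd\kappa^*\le\int\!\!\int_{-\tau_+}^Tv_K\dd u\dd\kappa^* .
\]
Subtract the integral of $v_K$ over $[0,T]$ and let $T\to\infty$. This gives
\begin{equation}\label{eq:summable}
\int\!\!\int_0^\infty\Delta\dd u\dd\kappa^*\le\int\!\!\int_{-\tau_+}^0v_K\dd u\dd\kappa^*<\infty .
\end{equation}
By telescoping and \eqref{eq:cov}, the integrand in \eqref{eq:model} equals
\[
\sum_w\rho(A_w^\top,\zeta)\,\Delta\big(A_w^\top\zeta,\ T-\tau(A_w^\top,\zeta)\big),
\]
summed over the proper prefixes $w$ of words of $W$.
These prefixes also satisfy $T_0+\ell(A_w)\ge L$.
Split the sum according to whether $T-\tau(A_w^\top,\zeta)$ exceeds $L'=\theta L/2$.

Integrate the terms where it does over $\zeta$ and over $T\in[T_0,T_0+1]$, and apply \eqref{eq:reverse}.
The numbers $\tau(S_n^\top,\zeta^{(n)})$ increase by at least $\tau_-$ at each step.
So the result is at most $C\int\!\int_{L'}^\infty\Delta\dd u\dd\kappa^*$, which tends to zero by \eqref{eq:summable}.

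For the other terms, use $V_{f_iK}(\eta,r)\le C(1+r)$.
It gives $\Delta(\eta,u)\le Ce^{L'}e^{-\theta u}$ for $u\le L'$.
We also have
\[
\rho(A_w^\top,\zeta)\,e^{\theta\tau(A_w^\top,\zeta)}=J_k(A_w^\top,\zeta)\le\varphi(A_w)e^{-\theta\ell(A_w)} .
\]
So each of these terms is at most $Ce^{L'}\varphi(A_w)e^{-\theta(T+\ell(A_w))}$.
By \eqref{eq:slab}, their sum is at most $Ce^{L'-\theta L}=Ce^{-\theta L/2}$.
Thus \eqref{eq:model} holds on average over $T$, for a suitable $\epsilon(L)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Write $X_w=tf_wK+B$ and let $L$ be large.
Constants $C$ do not depend on $L$, $t$ or $W$.
Terms $o(t^s)$ are uniform in $W$ for fixed $L$.
For each $\omega$, the set
\[
\mathcal A_t=\{n:\ L\le\ell(tS_n)\le L+C_0\}
\]
has bounded size, and its elements tend to infinity with $t$.

\emph{Step 1: discarding thick pieces.}
By \eqref{eq:upper} and \eqref{eq:gaps}, the sets $X_w$ with $\sigma_{k+2}(tA_w)>1$ have total volume at most
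\[
Ct^s\,\E^*\#\{n\in\mathcal A_t:\ \sigma_{k+2}(tS_n)>1\}=o(t^s).
\]
It is enough to bound the excess over the remaining words, which form a set $W'\subset W$.

\emph{Step 2: choosing a projection.}
By (F1) and compactness, there is $\delta>0$ such that $\int\rho(Z,\zeta)\rho(Z',\zeta)\dd\kappa^*(\zeta)\ge2\delta$ for all $Z,Z'\in\mathcal Z$.
So for any two matrices, the flags that are $\delta$-good for both have $\kappa^*$-measure at least $\delta$.
Let $W_\zeta$ be the set of $w\in W'$ such that $\zeta$ is $\delta$-good for $A_w$.
If a point lies in $n$ of the sets $X_w$, $w\in W'$, form $\lfloor n/2\rfloor$ disjoint pairs of the corresponding words.
If it lies in $n_\zeta$ of the sets with $w\in W_\zeta$, then at most $(n_\zeta-1)_+$ of these pairs are contained in $W_\zeta$.
Hence $\delta(n-1)_+/2\le\int(n_\zeta-1)_+\dd\kappa^*(\zeta)$, and
\begin{equation}\label{eq:step2}
\exc(X_w)_{w\in W'}\le\frac2\delta\int\exc(X_w)_{w\in W_\zeta}\dd\kappa^*(\zeta).
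\end{equation}

Fix $\zeta$ and write $\Pi=\Pi_{\zeta_{k+1}}$.
For $w\in W_\zeta$, Lemma~\ref{lem:good}(a) with $j=k+1$ shows that $X_w$ meets each fibre of $\Pi$ in a set of diameter at most $C$.
The excess inside a fibre met by $n$ of these sets is therefore at most $C(n-1)_+$.
For $\beta>0$, put $Y_w=\Pi(tf_wK)+[-\beta,\beta]\ee_\zeta$.
Then
\begin{equation}\label{eq:step2b}
\exc(X_w)_{w\in W_\zeta}\le C\exc(\Pi X_w)_{w\in W_\zeta}\le C\exc(Y_w)_{w\in W}+C\sum_{w\in W_\zeta}\Leb^{k+1}(\Pi X_w\setminus Y_w).
\end{equation}

\emph{Step 3: the last sum is negligible.}
Let $w\in W_\zeta$, $S=tA_w$ and $\eta=S^\top\zeta$.
By \eqref{eq:barS}, up to a common translation,
\[
\Pi X_w=\bar S\big(\Pi_{\eta_{k+1}}K+E\big),\qquad Y_w=\bar S\big(\Pi_{\eta_{k+1}}K+[-r,r]\ee_\eta\big),
\]
where $E=\bar S^{-1}(B\cap\zeta_{k+1})$ and $r=\beta e^{\tau(S^\top,\zeta)}$.
By Lemma~\ref{lem:good}(b), every $z\in E$ satisfies $|z|\le Ce^{-\ell(S)}$ and $|\Pi_{\eta_k}z|\le C/\sigma_k(S)$.
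By Lemma~\ref{lem:good}(c), there is therefore a constant $\beta_0$, independent of $L$, such that for $\beta\in[\beta_0,e\beta_0]$,
\[
E\subset[-r,r]\ee_\eta+\frac C{\sigma_k(S)}B .
\]
For these $\beta$, the number $r$ stays in a compact interval $I_L\subset(0,\infty)$.
Put
\[
\Omega(\eta,\alpha)=\sup_{r\in I_L}\big(V_{K+\alpha B}(\eta,r)-V_K(\eta,r)\big).
\]
This is bounded for bounded $\alpha$.
For each $\eta$, Dini's theorem shows that it tends to zero as $\alpha\downarrow0$.
Moreover, $|\det\bar S|\le C_L\varphi(S)\le C_L\delta^{-1}t^s\rho(A_w^\top,\zeta)$.
So \eqref{eq:reverse}, \eqref{eq:gaps} and dominated convergence give
\[
\int\sum_{w\in W_\zeta}\Leb^{k+1}(\Pi X_w\setminus Y_w)\dd\kappa^*(\zeta)\le C_L\,t^s\,\E^*\sum_{n\in\mathcal A_t}\Omega\Big(\eta(\omega),\frac C{\sigma_k(tS_n)}\Big)=o(t^s),
\]
uniformly in $\beta\in[\beta_0,e\beta_0]$.

\emph{Step 4: conclusion.}
With $T=\log(t/\beta)$, scaling gives
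\[
\exc(Y_w)_{w\in W}=t^s\beta^{1-\theta}\Big(\sum_{w\in W}v_{f_wK}(\zeta,T)-v_K(\zeta,T)\Big).
\]
By Lemma~\ref{lem:model}, we can choose $\beta\in[\beta_0,e\beta_0]$ so that the $\kappa^*$-integral of this quantity is at most $Ct^s\epsilon(L-1-\log\beta_0)$.
Together with \eqref{eq:step2} and \eqref{eq:step2b}, this yields
\[
\exc(X_w)_{w\in W}\le Ct^s\epsilon(L-1-\log\beta_0)+o(t^s).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{theo:tube} and Corollary~\ref{cor:posterior}}\label{app: both}\label{app:tube}

\begin{proof}[Proof of Theorem~\ref{theo:tube}]
By \eqref{eq:main} and \eqref{eq:law}, for every word $w$ and every $M\in\GL_d(\R)$,
\begin{equation}\label{eq:local}
\eps^{s-d}|\det M|\,|f_wK+\eps M^{-1}B|=\eps^sN(\eps^{-1}MA_w)\to cH(MA_w)=c\int_{[w]}\rho(M,\xi(\omega))\dd Q(\omega).
\end{equation}
Since $\sum_{|w|=n}H(A_w)=H(I)$, it follows that $\exc(f_wK+\eps B)_{|w|=n}=o(\eps^{d-s})$ for each $n$.
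For small $\eps$, the tube $T_w=\{\dist_g(\cdot,f_wK)\le\eps\}$ lies in $f_wK+C\eps B$.
So the overlaps of the tubes $T_w$, $|w|=n$, also have volume $o(\eps^{d-s})$.

Let $M_x$ be the positive square root of the matrix of $g_x$.
Then $\mathrm{d}\vol_g=\det M_x\dd x$ and $|\xi_j|_{g,x}=J_j(M_x,\xi)$.
Fix $\delta>0$ and points $x_w\in f_wK$.
If $n$ is large enough, then for all $|w|=n$ and all small $\eps$,
\[
f_wK+e^{-\delta}\eps M_{x_w}^{-1}B\ \subset\ T_w\ \subset\ f_wK+e^{\delta}\eps M_{x_w}^{-1}B,
\]
and $\psi(x)\det M_x$ varies by at most $\delta$ on $T_w$.
By \eqref{eq:local}, every limit point of the expression on the left of \eqref{eq:tube} is within $C\delta$ of
\[
c\sum_{|w|=n}\psi(x_w)\int_{[w]}\rho(M_{x_w},\xi(\omega))\dd Q(\omega).
\]
As $n\to\infty$, this sum tends to $c\int\psi\dd\mathfrak m_g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:posterior}]
For bounded continuous $\psi$, let $I(\eps)$ be the integral of $\psi$ against $\nu$ over $\{\dist_g(\cdot,K)\le\eps\}$.
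By Theorem~\ref{theo:tube}, $\eps^{s-d}I(\eps)$ is bounded on $(0,R]$ and tends to $c\int\psi p\dd\mathfrak m_g$.
Dividing by the same quantity for $\psi=1$ gives the statement about tubes.
By Fubini's theorem,
\[
\int\psi\,e^{-a\min\{\dist_g(\cdot,K),R\}^2}\dd\nu=\int_0^R2a\eps\,e^{-a\eps^2}I(\eps)\dd\eps+e^{-aR^2}\int\psi\dd\nu .
\]
Multiply by $a^{(d-s)/2}$ and substitute $\eps=r/\sqrt a$.
By dominated convergence, the limit is $\Gamma\big(1+\frac{d-s}2\big)\,c\int\psi p\dd\mathfrak m_g$.
Dividing again by the case $\psi=1$ proves \eqref{eq:posterior}.
\end{proof}

\section{Positivity and the Counterexample}

\subsection{Proofs of Theorem~\ref{theo:ae} and Corollary~\ref{cor:ae}}\label{app:ae}

\begin{proof}[Proof of Theorem~\ref{theo:ae}]
Let the $b_i$ be independent and uniform in an arbitrary ball, and let $\alpha=\max_i\|A_i\|<1/2$.
Recall that $x(\omega)=\sum_{n\ge0}A_{\omega|n}b_{\omega_{n+1}}$.
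Suppose that $\omega_1=i\ne j=\omega_1'$.
The coefficients of $b_i$ and $b_j$ in $x(\omega)-x(\omega')$ have the form $I+E$ and $-I+E'$, with $\|E\|+\|E'\|\le2\alpha/(1-\alpha)<2$.
One of them has an inverse of bounded norm.
So $x(\omega)-x(\omega')$ is a bounded random vector with a bounded density, uniformly in $\omega$ and $\omega'$.

If $\omega\ne\omega'$ have longest common prefix $w$, it follows that
\[
\mathbb P\big(|x(\omega)-x(\omega')|\le2\eps\big)\le C\prod_{j=1}^d\min\Big\{1,\frac\eps{\sigma_j(A_w)}\Big\}\le\frac{C\eps^s}{\varphi(A_w)}\min\{r_w^\theta,r_w^{\theta-1}\},
\]
where $r_w=\sigma_{k+1}(A_w)/\eps$.
The last step keeps either the first $k$ or the first $k+1$ factors.
Let $I_\eps=(Q\otimes Q)\{|x(\omega)-x(\omega')|\le2\eps\}$.
Since $Q[w]\le\varphi(A_w)$, the measure $Q$ has no atoms, and \eqref{eq:slab} gives
\[
\E I_\eps\le C\eps^s\sum_w\varphi(A_w)\min\{r_w^\theta,r_w^{\theta-1}\}\le C\eps^s .
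\]
The function $z\mapsto Q\{|x(\omega)-z|\le\eps\}$ vanishes outside $K^\eps$.
Its integral is $|\eps B|$, and the integral of its square is at most $|\eps B|I_\eps$.
By the Cauchy--Schwarz inequality, $|K^\eps|\ge|\eps B|/I_\eps$.
Theorem~\ref{theo:tube} and Fatou's lemma now give $\E[1/c]<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ae}]
Let $G_i=|\det A_i|^{-2/d}A_i^2$.
For almost every $A_1$, the only multiplicative relations among the eigenvalues of $G_1$ are the powers of $\det G_1=1$.
The powers of $G_1$ are then Zariski dense in a maximal torus.
Only finitely many algebraic subgroups of $\SL_d$ contain this torus, and for almost every $A_2$ no proper one of them contains $G_2$.
The Zariski closure of a semigroup is a group, so almost every tuple is Zariski dense.
The affinity dimension is strictly increasing along each ray $r\mapsto(rA_i)_i$, so it is almost never an integer.

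If $s<d$, apply Theorem~\ref{theo:ae}.
If $s>d$ and $\max_i\|A_i\|<1/2$, then $|K|>0$ for almost all translations \cite{JPS}.
In that case $|K^\eps|\to|K|$ and $\nu(K)>0$, and $\mu_a$ converges to the normalized restriction of $\nu$ by dominated convergence.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:osc}}\label{app:osc}

\begin{proof}
Here $k=d-1$.
Let $\mathcal P(X)$ be the set of flags $\eta$ such that $\Pi_{\eta_{d-1}}X$ has positive $(d-1)$-dimensional volume.
By Fubini's theorem, $V_X(\eta,r)>0$ if and only if $\eta\in\mathcal P(X)$.
If $\kappa^*(\mathcal P(K))=0$, the boundary value of the function \eqref{eq:PhiL} vanishes for $\kappa^*$-almost every $\eta$.
Then every $c_L$ is zero, and $c=0$.

Suppose that $\kappa^*(\mathcal P(K))>0$.
Since $U$ meets $K$, some word $w_0$ satisfies $f_{w_0}K\subset U$, and so does every word that contains $w_0$ as a block.
For $Q^*$-almost every $\omega$, the word $\omega_n\dots\omega_1$ contains $w_0$ for large $n$.
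By \eqref{eq:reverse}, there is a word $w_1$ containing $w_0$ with $\kappa^*\{\zeta:A_{w_1}^\top\zeta\in\mathcal P(K)\}>0$.
By \eqref{eq:cov}, the compact set $X=f_{w_1}K\subset U$ has $\kappa^*(\mathcal P(X))>0$.

Choose $L\ge0$ with $X+e^{-L}B\subset U$, and a nonzero continuous function $\psi:\R\to[0,1]$ supported in $[L,L+1]$.
If $\psi(\ell(tA_w))\ne0$, then $tf_wX+B\subset tf_wU$.
The sets $f_wU$ are disjoint for words that are not prefixes of one another.
So the sets $tf_wX+B$ in question have bounded overlap, and
\[
t^{-s}\sum_w\psi(\ell(tA_w))\,|tA_wX+B|\le Ct^{-s}N(tI).
\]
Apply Proposition~\ref{prop:renewal} to $\Phi(M)=\psi(\ell(M))|MX+B|/\varphi(M)$.
By Lemma~\ref{lem:flat}, the left side tends to
\[
\frac1\gamma\iint\psi(u)\,v_X(\eta,u)\dd u\dd\kappa^*(\eta)>0 .
\]
Hence $c>0$.

Finally, let $d=2$ and let $K$ be connected.
By the strong open set condition, $K$ is not a point.
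By Zariski density, it does not lie in a line.
So every projection of $K$ is a nondegenerate interval.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

\begin{proof}
Let $r=1/4$ and $A_w=\operatorname{diag}(x_w,y_w)$, and define $s\in(0,1)$ by $r^s+r^{2s}=1$.
Then $x_w^s$ and $y_w^s$ define two Bernoulli measures on $\Sigma$, and $s$ is the affinity dimension.
After an isometry, the fixed points are $0$ and $(l_1,l_2)$ with $l_1,l_2>0$.
The projections of $K$ on the axes are congruent to $l_1\mathcal C$ and $l_2\mathcal C$, where $\mathcal C\subset[0,1]$ is the Cantor set generated by $z\mapsto rz$ and $z\mapsto1-r^2+r^2z$.
For compact $X\subset\R^2$, let $\mathcal E(X)=\int_{\R^2}e^{-\dist(z,X)^2}\dd z$.

\emph{Step 1: a Cantor set on a line.}
The gaps of $\mathcal C$ have lengths $\beta r^n$, $n\ge0$, where $\beta=1-r-r^2$.
Their multiplicities are the Fibonacci numbers $F_n$, and $F_nr^{ns}$ has a positive limit.
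With $G(z)=\int_0^ze^{-y^2/4}\dd y$,
\[
\mathcal E(t\mathcal C\times\{0\})=\pi+\sqrt\pi\sum_{n\ge0}F_n\,G(\beta tr^n)=t^s\big(q(\log t)+o(1)\big)\qquad(t\to\infty).
\]
Here $q(u)$ is a positive multiple of $\sum_{n\in\mathbb Z}(\beta e^ur^n)^{-s}G(\beta e^ur^n)$, a continuous positive function with period $\log4$.
Its Fourier coefficients are nonzero multiples of
\[
\int_0^\infty y^{-z-1}G(y)\dd y=\frac{2^{-z}}z\,\Gamma\Big(\frac{1-z}2\Big),\qquad z\in s+\frac{2\pi i}{\log4}\mathbb Z .
\]
None of them vanishes, so $\log4$ is the least period of $q$.

\emph{Step 2: cutting $K$ into flat pieces.}
Fix a large $T$, and let $W$ be the cut set of minimal words with $t\max\{x_w,y_w\}\le T$.
It has at most $C(t/T)^s$ elements.
The pieces $tf_wK$, $w\in W$, have diameter at most $CT$ and mutual distances at least $\beta\min\{l_1,l_2\}T$.
Each piece therefore contributes $O(1)$ to the error in
\[
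\mathcal E(tf_iK)=\sum_{w\in W,\ [w]\subset[i]}\mathcal E(tf_wK)+O\big((t/T)^s\big).
\]
By the law of large numbers, $y_{\omega|n}/x_{\omega|n}$ tends almost surely to $0$ under the first Bernoulli measure, and to $\infty$ under the second.
So as $t\to\infty$, all but $o(t^s)$ pieces lie within Hausdorff distance $o(1)$ of a horizontal copy of $tx_wl_1\mathcal C$ or of a vertical copy of $ty_wl_2\mathcal C$.
The horizontal pieces carry all but $o(1)$ of the first measure, and the vertical ones all but $o(1)$ of the second.
The functional $\mathcal E$ is uniformly continuous on sets of bounded diameter, and $x_w,y_w$ are powers of $r$.
Apply Step~1, letting first $t\to\infty$ and then $T\to\infty$. We obtain
\[
t^{-s}\mathcal E(tf_iK)=x_i^s\,l_1^s\,q(\log(tl_1))+y_i^s\,l_2^s\,q(\log(tl_2))+o(1).
\]

\emph{Step 3: oscillation.}
With $a=t^2$, every sufficiently small fixed neighbourhood of $f_1K$ therefore has $\mu_a$-measure
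\[
\frac{r^s\Theta(t)+r^{2s}}{\Theta(t)+1}+o(1),\qquad\Theta(t)=\frac{l_1^s\,q(\log(tl_1))}{l_2^s\,q(\log(tl_2))}.
\]
Since $f_1K$ and $f_2K$ are disjoint, weak convergence of $\mu_a$ would force $\Theta$ to converge.
As $\Theta$ is periodic in $\log t$, it would be constant.
Comparing means over a period, we would get $q(u+\log(l_1/l_2))=q(u)$ for all $u$.
This means that $l_1/l_2\in4^{\mathbb Z}$, contrary to the assumption.
\end{proof}

\end{document}
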